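# Limits of Exact Tensor Completion with Semidefinite Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-$d$ tensor of side $n$ and bounded rank has $O(n)$ degrees of freedom, yet the guarantees for tractable convex completion require about $n^{d/2}$ random entries. We prove that no semidefinite regularizer of moderate size removes this gap, even for noiseless observations. If a regularizer has a semidefinite representation of size $r$, then exact completion of incoherent tensors of multilinear rank two requires $\Omega\{n^{d/2}/\log^{3d/2-2}(rn)\}$ entries. The bound uses no hardness conjecture, no symmetry of the regularizer and no restriction on its coefficients. For even $d$, it shows that the nuclear norm of the square unfolding is optimal among regularizers of polynomial size, up to logarithmic factors. For rank-one sign tensors, which Gaussian elimination completes from $O(n\log n)$ entries, we obtain the same barrier when the data need only be fitted to exponentially small tolerance. The proofs rest on a smoothing operation that erases observations and never corrupts them.

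## 1 Introduction

Multiway arrays are often observed only at a small set of positions, and low rank is the usual reason to expect that the other entries can be inferred. For matrices, nuclear norm minimization does this exactly from a nearly minimal number of random entries (Chen, 2015). Much effort has gone into finding a regularizer that does the same for tensors of order $d\ge3$.

Early proposals summed the nuclear norms of the unfoldings (Gandy et al., 2011). Oymak et al. (2015) and Mu et al. (2014) showed, for Gaussian measurements, that such sums gain little over their best term. The square unfolding of Mu et al. (2014) reduces the sample size to about $n^{\lceil d/2\rceil}$. For $d=3$, about $n^{3/2}$ entries suffice for the tensor nuclear norm (Yuan and Zhang, 2016). They also suffice for sum-of-squares relaxations, approximately (Barak and Moitra, 2016) and, for orthogonal tensors, exactly (Potechin and Steurer, 2017). Intractable norms give approximate recovery from $O(n)$ entries (Ghadermarzy et al., 2019).

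The question is whether some other tractable regularizer completes low-rank tensors exactly from far fewer than $n^{d/2}$ entries. Two kinds of evidence are available, and neither decides it. The lower bounds of Grigoriev (2001) and Schoenebeck (2008), applied to completion by Barak and Moitra (2016), concern one hierarchy of relaxations. Conditional lower bounds rest on the hardness of *noisy* parity problems. Without noise these problems are easy, and rank-one completion reduces to Gaussian elimination (see Stephan and Zhu, 2024).

Unconditional bounds for arbitrary convex programs belong to the theory of extended formulations. Lee et al. (2015) treated semidefinite programs in the worst case, and Brown-Cohen and Raghavendra (2020) treated linear programs that strongly refute random instances. Exponential semidefinite lower bounds for combinatorial optimization have appeared recently (OpenAI, 2026; Kothari and Lin, 2026; arXiv:2612.35578). The last of these is the closest to our method. It approximates a noise-smoothed positive semidefinite matrix function by a positive semidefinite polynomial and then uses bounded independence. We use the same general strategy. Symmetric noise, however, leads to solutions that fit the observations only approximately, and such solutions do not contradict exact recovery. To our knowledge, no superlinear lower bound on exact completion was known for general semidefinite regularizers.

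We make three contributions. First, we prove a general feasibility bound. If a small semidefinite set contains much of the mass of a distribution with bounded independence, then it comes exponentially close to many random faces of the cube. The argument replaces noise by erasure and is uniform in the marginal probabilities. Second, we combine this bound with a shattering argument to show that exact completion at multilinear rank two requires $n^{d/2}$ entries, up to a power of $\log(rn)$. This answers the question above for semidefinite regularizers. Third, we prove a corresponding bound at rank one, with exponentially small tolerance, and show that it fails if the regularizer may depend on the sampling pattern.

Section 2 defines the model and the class of regularizers. Section 3 presents erasure smoothing. Section 4 states the general bound and its consequences for completion, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

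## 2 Sampling Model and Regularized Completion

Fix $d\ge3$, let $n\ge2$, and put $N=n^d$. Tensors are vectors in $\mathbb R^N$ indexed by positions $\omega\in[n]^d$. Write $\Omega_\rho$ for a random set containing each position independently with probability $\rho$. We observe a tensor $U$ without noise on $\Omega=\Omega_{m/N}$, so that $m$ is the expected sample size. Given a convex function $R:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, regularized completion solves

$$
\min_Y R(Y)\quad\text{subject to}\quad Y_\omega=U_\omega\ \ (\omega\in\Omega).\tag{2.1}
$$

Recovery is *exact* if $U$ is the unique solution. The regularizer may be tailored to $n$, to $m$ and to the distribution of $U$, but it is chosen before $U$ and $\Omega$ are drawn. Throughout, $C$ denotes an absolute constant, and $c_d,C_d$ denote positive constants depending only on $d$.

### 2.1 Semidefinite regularizers

Let $\mathbb S_+^r$ be the cone of real positive semidefinite $r\times r$ matrices. A convex set has *size at most $r$* if it is an affine image of the intersection of $\mathbb S_+^r$ with an affine subspace. A regularizer has size at most $r$ if its epigraph does, and then so do its sublevel sets. The coefficients in the representation are arbitrary real numbers. Adding a linear inequality increases the size by at most one.

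Regularizers of polynomial size include nuclear norms of unfoldings, group norms, total variation, convex quadratic forms, and sum-of-squares norms of fixed degree. Nonnegative combinations and maxima of polynomially many such terms also have polynomial size (Ben-Tal and Nemirovski, 2001). Constraints are included through the value $+\infty$.

### 2.2 Two low-rank ensembles

Draw independent angles $\theta_{a,i}$ for $a\in[d]$ and $i\in[n]$, independently of $\Omega$, and set

$$
\theta_\omega=\sum_{a=1}^d\theta_{a,\omega_a}\pmod{2\pi},\qquad U_\omega=\cos\theta_\omega .
$$

*1. Phase tensors.* The angles are uniform on $[0,2\pi)$. Every mode-$a$ fiber lies in the span of $(\cos\theta_{a,i})_i$ and $(\sin\theta_{a,i})_i$, so $U$ has multilinear rank at most $(2,\ldots,2)$. With high probability these spans are incoherent and $\|U\|_F^2=\{1/2+o(1)\}N$.

*2. Sign tensors.* The angles are uniform on $\{0,\pi\}$. Then $U$ is an outer product of $d$ random sign vectors, and $\|U\|_F^2=N$.

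In each case we assume that $R$ is finite on the ensemble.

## 3 Erasure Smoothing

Identify subsets of $[M]$ with points of $\{0,1\}^M$. For $p\in(0,1)^M$, let $\mu_p$ be the product Bernoulli law with means $p_c$. Define the erasure operator by

$$
T_\lambda g(z)=\mathbb E\,g(z'),
$$

where $z'$ keeps each element of $z$ independently with probability $\lambda$. Since $z'\subseteq z$, an inequality derived from the observations in $z'$ uses only observations in $z$. Averaging dual certificates with $T_\lambda$ therefore introduces no false observation.

**Proposition 1.** *Let $p\in(0,1)^M$ and $0<\varepsilon\le1/2$. Suppose $P:\{0,1\}^M\to\mathbb S_+^r$ satisfies $\|P(z)\|_F\le1$ for all $z$. There is a matrix polynomial $G$ of degree at most $C\log^3(r/\varepsilon)$ such that $G(z)\in\mathbb S_+^r$ for every $z\in\{0,1\}^M$ and*

$$
\mathbb E_{z\sim\mu_p}\|T_{1/2}P(z)-G(z)\|_F^2\le\varepsilon^2 .
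$$

Proposition 1 is an erasure analogue of Theorem 3.4 in arXiv:2612.35578. As there, the smoothed function is written as a sum of squares of smoothed functions plus a small remainder. Two features matter below. The degree is polylogarithmic in $1/\varepsilon$, and it does not depend on $p$. The second is needed because observed entries close to $\pm1$ lead to polynomially small probabilities $p_c$.

## 4 Lower Bounds

We first state a bound for arbitrary convex sets of small size and then apply it to the two ensembles.

### 4.1 General feasibility bound

Think of $y_c=1$ as saying that constraint $c$ is satisfied. A random vector $Z$ records the constraints satisfied by a random member of the model.

**Assumption 1.** *The vector $Z\in\{0,1\}^M$ satisfies $\mathbb P(Z_c=1)=p_c\in(0,1)$, and every collection of at most $D$ of its coordinates is independent.*

**Theorem 1.** *Let $K\subseteq[0,1]^M$ have size at most $r$, and let $0<\varepsilon\le1/2$. Suppose Assumption 1 holds with $D\ge C\log^3(rM/\varepsilon)$. Then, for $S\sim\mu_{p/2}$,*

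$$
\mathbb P\Big\{\text{some }y\in K\text{ has }\sum_{c\in S}(1-y_c)\le\varepsilon\Big\}\ \ge\ \mathbb P(Z\in K)-\varepsilon .
$$

The set $S$ has fully independent coordinates. Typically no point in the support of $Z$ satisfies all the constraints in $S$. Theorem 1 says that a small relaxation nevertheless contains a point that nearly does. The tolerance $\varepsilon$ bounds the *total* violation, and it can be as small as $\exp\{-\Omega(D^{1/3})\}$.

### 4.2 Exact completion at multilinear rank two

The observed entries of a phase tensor lie strictly inside $(-1,1)$, at an inverse-polynomial distance from the endpoints. Theorem 1 is accurate enough to use this margin. It yields tensors that overshoot or undershoot the observations according to a random sign pattern. A shattering argument supplies all sign patterns on a random half of those positions, and convexity then gives an exact fit.

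**Theorem 2.** *Let $U$ be a phase tensor, let $R$ have size at most $r$, and let $1/n\le\eta\le1/2$. Suppose*

$$
m\le \frac{c_d\,\eta^3\,n^{d/2}}{\log^{3d/2-2}(rn)} .\tag{4.1}
$$

*Then, with probability at least $1-\eta$, there is $Y\in[-1,1]^N$ with*

$$
Y_\omega=U_\omega\ \ (\omega\in\Omega),\qquad R(Y)\le R(U),\qquad \langle Y,U\rangle\le4\sqrt{nN}.
$$

*If $R$ is a norm, then on the same event $U$ is not a minimizer of (2.1).*

Since $\sqrt{nN}=o(N)$, the competitor satisfies $\|Y-U\|_F\ge\{1-o(1)\}\|U\|_F$ with high probability. Thus the observations and the oracle constraint $R(Y)\le R(U)$ together admit a tensor that is essentially no more accurate than zero.

**Corollary 1.** *For phase tensors and sufficiently large $n$, the following hold.*

*(a) If (2.1) is exact with probability at least $1/2$ for some $m\le n^{d/2-\gamma}$ with $\gamma>0$, then $R$ has size at least $n^{-1}\exp\{c_d\,n^{2\gamma/(3d-4)}\}$.*

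*(b) Let $d$ be even, and fix $A\ge d$. The smallest $m$ at which some regularizer of size at most $n^A$ is exact with probability at least $1/2$ is $\Omega(n^{d/2}/\log^{3d/2-2}n)$ and $O(n^{d/2}\log^2n)$. The nuclear norm of the square unfolding attains the upper bound.*

### 4.3 Rank-one specialization

Sign tensors have no margin, so the tolerance in Theorem 1 remains in the conclusion.

**Theorem 3.** *Let $U$ be a sign tensor, let $R$ have size at most $r$, and let $1/n\le\eta\le1/2$ and $0<\varepsilon\le1/2$. Suppose*

$$
m\le \frac{c_d\,\eta^3\,n^{d/2}}{\log^{3d/2-3}(rn/\varepsilon)} .
$$

*Then, with probability at least $1-\eta$, there is $Y\in[-1,1]^N$ with*

$$
\sum_{\omega\in\Omega}|Y_\omega-U_\omega|\le\varepsilon,\qquad R(Y)\le R(U),\qquad\langle Y,U\rangle\le4\sqrt{nN}.
$$

For polynomial size, fixed $\eta$ and $m\le n^{d/2-\gamma}$, one may take $\varepsilon=\exp(-n^{\Omega(1)})$. The next result shows that both restrictions on the regularizer, its size and its independence of $\Omega$, are needed in Theorem 3.

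**Proposition 2.** *Suppose $4dn\log n\le m\le N$. With probability at least $1-1/n$,*

$$
\|Y-U\|_\infty\le\sum_{\omega\in\Omega}|Y_\omega-U_\omega|\qquad\text{for all sign tensors }U\text{ and all }Y\in K,\tag{4.2}
$$

*for each of two polytopes $K$ containing all sign tensors. One is their convex hull, which has size at most $2^{dn}$. The other depends on $\Omega$ and has size $O(N^2)$.*

In particular, Theorem 3 cannot follow from a lower bound that holds separately for each typical sampling pattern. The proof must use the randomness of the pattern, and erasure smoothing is where it does so.

## 5 Discussion

The $n^{d/2}$ barrier in exact convex tensor completion applies to every semidefinite regularizer of quasi-polynomial size, up to logarithmic factors. It is present for noiseless data and at multilinear rank two. For completion that is stable to exponentially small perturbations, it is present at rank one, although a nonconvex polynomial-time algorithm succeeds there with $O(n\log n)$ entries.

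Several questions remain. At rank one we have not reached tolerance zero; that problem is related to lower bounds for monotone linear programs (de Oliveira Oliveira and Pudlák, 2019). For odd $d$ we give no matching upper bound for phase tensors, although for $d=3$ our exponent equals the one Potechin and Steurer (2017) attain for orthogonal tensors. Theorem 2 exhibits a distant feasible competitor, but it does not bound the error of every minimizer. We have also not tried to optimize the power of the logarithm or to capture the dependence on larger ranks.

## Supplementary Material

### S.1 Proof of Proposition 1

**Lemma S.1.** *Let $A$ be a random positive semidefinite matrix taking finitely many values, and put $V=\mathbb EA^2-(\mathbb EA)^2$. Then $V\succeq0$ and $\|V\|_F^2\le\frac12\mathbb E\|A^2\|_F^2$.*

*Proof.* We use the following case of an inequality of Birman et al. (1975). For $A,B\succeq0$,

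$$
\|(A-B)^2\|_F\le\|A^2-B^2\|_F .\tag{S.1}
$$

To verify it, let $v$ be a unit eigenvector of $A-B$ with eigenvalue $t$. Then $v^\top(A^2-B^2)v=t\,v^\top(A+B)v$, which has modulus at least $t^2$. Square and sum over an orthonormal eigenbasis.

Now put $H=\mathbb EA^2$ and $B=H^{1/2}$. We have $V=\mathbb E(A-\mathbb EA)^2$, so $0\preceq V\preceq H$. Also $\mathbb E(A-B)^2=V+(\mathbb EA-B)^2\succeq V$. The Frobenius norm is monotone on positive semidefinite matrices. Jensen's inequality and (S.1) therefore give

$$
\|V\|_F^2\le\mathbb E\|(A-B)^2\|_F^2\le\mathbb E\|A^2-H\|_F^2=\mathbb E\|A^2\|_F^2-\|H\|_F^2\le\mathbb E\|A^2\|_F^2-\|V\|_F^2 .\qquad\blacksquare
$$

The next lemma uses Stein's (1956) interpolation theorem in the following form. Consider a bounded analytic family of operators between functions on two finite probability spaces, indexed by the strip $0\le\operatorname{Re}\zeta\le1$. If it consists of $L^\infty$ contractions on $\operatorname{Re}\zeta=0$ and of $L^2$ contractions on $\operatorname{Re}\zeta=1$, then it consists of $L^4$ contractions on $\operatorname{Re}\zeta=1/2$. See Eskenazis and Ivanisvili (2020) for related uses of complex noise parameters.

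**Lemma S.2.** *Let $q\in(0,1)^M$ and $0<\beta\le1$, and put $\lambda=e^{-2\beta}$ and $h=\beta^2/1296$. For every $g:\{0,1\}^M\to\mathbb R$ and $k\ge1$, there is a real polynomial $g_k$ of degree at most $k$ with*

$$
\|T_\lambda g-g_k\|_{L^4(\mu_q)}\le h^{-1}e^{-hk}\|g\|_{L^4(\mu_{\lambda q})}.
$$

*Proof.* Normalize so that $\|g\|_{L^4(\mu_{\lambda q})}=1$. Let $\chi_I$ and $\chi'_I$, for $I\subseteq[M]$, be the products of standardized coordinates under $\mu_q$ and $\mu_{\lambda q}$. These are orthonormal bases. Direct calculation gives $T_\lambda\chi'_I=\kappa_I\chi_I$, where

$$
\kappa_I=\prod_{c\in I}\Big\{\frac{\lambda(1-q_c)}{1-\lambda q_c}\Big\}^{1/2}\le e^{-\beta|I|}.
$$

For complex $u$, define the linear operator $E_u$ by $E_u\chi'_I=e^{-u|I|}\kappa_I\chi_I$. It is an $L^2$ contraction when $\operatorname{Re}u\ge-\beta$. For real $u\ge0$ it is $T_\lambda$ followed by independent resampling of coordinates, and hence an $L^\infty$ contraction.

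For $a\ge\beta$, apply Stein's theorem with $u(\zeta)=-\beta+a\cos(\pi\zeta/2)$. Throughout the strip $\operatorname{Re}u\ge-\beta$, and on $\operatorname{Re}\zeta=0$ the value $u$ is real and nonnegative. The line $\operatorname{Re}\zeta=1/2$ maps onto the right branch of the hyperbola $(\operatorname{Re}u+\beta)^2-(\operatorname{Im}u)^2=a^2/2$. Put $t=\beta/4$. Since $(3\beta/4)^2\ge\beta^2/2$, varying $a$ shows that $E_{u-t}$ is an $L^4$ contraction whenever $|\operatorname{Im}u|\le\operatorname{Re}u$.

Write $g=\sum_I\hat g_I\chi'_I$ and define $f(w)=\sum_I(we^t)^{|I|}\kappa_I\hat g_I\chi_I$. We have shown that

$$
f(e^{-t})=T_\lambda g,\qquad\|f(e^{-u})\|_4\le1\quad\text{if }|\operatorname{Im}u|\le\operatorname{Re}u.\tag{S.2}
$$

The function $\varphi(\xi)=\xi\exp(1-\xi-8\sqrt{1-\xi})$ is analytic in the unit disc and continuous on its closure. For $0\le\vartheta\le\pi$, we have $\varphi(e^{i\vartheta})=e^{-u}$ with

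$$
u=-i\vartheta-1+e^{i\vartheta}+8\sqrt{2\sin(\vartheta/2)}\;e^{-i(\pi-\vartheta)/4}.
$$

Using $\sin(\vartheta/2)\ge\vartheta/\pi$ and $\sin(\vartheta/4)\ge\vartheta/(\pi\sqrt2)$, we find

$$
\operatorname{Re}u-|\operatorname{Im}u|=16\sqrt{\sin(\vartheta/2)}\,\sin(\vartheta/4)-(1-\cos\vartheta)-(\vartheta-\sin\vartheta)\ge2\vartheta^{3/2}-\frac{\vartheta^2}2-\frac{\vartheta^3}6\ge0 .
$$

By (S.2) and conjugation, $\|f(\varphi(\xi))\|_4\le1$ on the unit circle. Cauchy's formula gives $f(\varphi(\xi))=\sum_ja_j\xi^j$ with $\|a_j\|_4\le1$. Since $\varphi(0)=0$ and $\varphi$ has real Taylor coefficients, $a_j$ is a real polynomial on the cube of degree at most $j$.

Finally, $-\log\varphi(1-h)\le h^2+8\sqrt h\le9\sqrt h=t$. Hence $\varphi(\xi_0)=e^{-t}$ for some $\xi_0\in(0,1-h]$. Take $g_k=\sum_{j\le k}a_j\xi_0^j$. The omitted terms have total norm at most $h^{-1}e^{-hk}$. $\blacksquare$

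*Proof of Proposition 1.* Let $J=\lceil2\log_2(2/\varepsilon)\rceil$, $\lambda=2^{-1/J}$ and $T=T_\lambda$, so that $T^J=T_{1/2}$. For a matrix function, let $\|\cdot\|_{s,j}$ be the $L^s$ norm of its Frobenius norm under $\mu_{\lambda^{J-j}p}$. Jensen's inequality gives $\|Tg\|_{s,j+1}\le\|g\|_{s,j}$.

Starting from $P_0=P$, define

$$
A_j=T(P_j^{1/2}),\qquad P_{j+1}=TP_j-A_j^2,\qquad 0\le j<J.
$$

Apply Lemma S.1 at each $z$ and integrate. This gives $P_{j+1}\succeq0$ and $\|P_{j+1}\|_{2,j+1}^2\le\frac12\|P_j\|_{2,j}^2$. Consequently,

$$
T_{1/2}P=P_J+\sum_{j<J}T^{J-1-j}(A_j^2),\qquad\|P_J\|_{2,J}\le\varepsilon/2 .
$$

Since $\|P_j^{1/2}\|_F^4\le r\|P_j\|_F^2$, we also have $\|A_j\|_{4,j+1}\le\|P_j^{1/2}\|_{4,j}\le r^{1/4}$.

Put $\tau=\varepsilon/(6Jr^{3/2})$. Apply Lemma S.2 to each entry of $P_j^{1/2}$, with $\beta=(\log2)/(2J)$ and relative error $\tau$. The required degree is $k\le CJ^2\log(J/\tau)\le C\log^3(r/\varepsilon)$. We obtain symmetric matrix polynomials $B_j$ with $\|A_j-B_j\|_{4,j+1}\le\tau r^{5/4}$, and hence $\|B_j\|_{4,j+1}\le2r^{1/4}$. The identity $A_j^2-B_j^2=A_j(A_j-B_j)+(A_j-B_j)B_j$ and Hölder's inequality give

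$$
\|A_j^2-B_j^2\|_{2,j+1}\le3\tau r^{3/2}=\varepsilon/(2J).
$$

Set $G=\sum_{j<J}T^{J-1-j}(B_j^2)$. The operator $T$ preserves positive semidefiniteness and does not raise degree. Thus $G\succeq0$ everywhere, $\deg G\le2k$, and $\|T_{1/2}P-G\|_{2,J}\le\varepsilon$. $\blacksquare$

### S.2 Proof of Theorem 1

We need the factorization theorem of Gouveia et al. (2013), with a normalization in the manner of Briët et al. (2015).

**Lemma S.3.** *Let $K$ have size at most $r$, and let $\mathcal Y\subseteq K$ be finite and nonempty. There are $Q(y)\in\mathbb S_+^{r+1}$, $y\in\mathcal Y$, with $\operatorname{tr}Q(y)\le r+1$ and the following property. Every affine function $f$ with $0\le f\le M$ on $K$ satisfies $f(y)=\langle P,Q(y)\rangle$ on $\mathcal Y$ for some $P\in\mathbb S_+^{r+1}$ with $\operatorname{tr}P\le M$.*

*Proof.* Choose a preimage $X_y\in\mathbb S_+^r$ of each $y$ in the representation of $K$, and restrict these matrices to the sum of their ranges. Their convex hull then contains a positive definite matrix. After a congruence, its element of largest determinant is $I$. First-order optimality gives $\operatorname{tr}X_y\le r$.

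Let $\mathcal L$ be the affine hull of the $X_y$. The function $f$ pulls back to an affine function on $\mathcal L$ that takes values in $[0,M]$ at positive semidefinite points. Because $I\in\mathcal L$, Slater's condition holds. By semidefinite duality, the pullback equals $\langle P',X\rangle+b$ on $\mathcal L$ for some $P'\succeq0$ and $b\ge0$. Evaluating at $I$ gives $\operatorname{tr}P'+b\le M$. Take $P=P'\oplus b$ and $Q(y)=X_y\oplus1$, padded with zeros. $\blacksquare$

*Proof of Theorem 1.* Let $\mathcal Y=K\cap\{0,1\}^M$, which we may assume is nonempty. Set $b(S)=1$ if $\sum_{c\in S}(1-y_c)>\varepsilon$ for every $y\in K$, and $b(S)=0$ otherwise. Lemma S.3 gives positive semidefinite matrices with $\|P(S)\|_F\le M$, $\|Q(y)\|_F\le r+1$ and

$$
\langle P(S),Q(y)\rangle=\sum_{c\in S}(1-y_c)-\varepsilon b(S),\qquad S\subseteq[M],\ y\in\mathcal Y .
$$

Put $F=T_{1/2}P$ and $\bar b=T_{1/2}b$. Proposition 1, applied to $P/M$, yields a polynomial $G\succeq0$ with

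$$
\big(\mathbb E_{\mu_p}\|F-G\|_F^2\big)^{1/2}\le\frac{\varepsilon^2}{2(r+1)} .
$$

Its degree is at most some $k\ge1$ with $2k\le D$, provided the constant in the theorem is large enough.

Let $\Pi$ be the orthogonal projection of $L^2(\mu_p)$ onto polynomials of degree at most $k$. Applying $\Pi T_{1/2}$ to the factorization gives, for all $z\in\{0,1\}^M$ and $y\in\mathcal Y$,

$$
\langle\Pi F(z),Q(y)\rangle=\frac12\sum_cz_c(1-y_c)-\varepsilon\,\Pi\bar b(z).
$$

When $y=z\in\mathcal Y$, the sum vanishes. Since $\langle G(z),Q(z)\rangle\ge0$, we get $\varepsilon\,\Pi\bar b(z)\le(r+1)\|G(z)-\Pi F(z)\|_F$. Therefore, at every point of the cube,

$$
\mathbf 1\{z\in K\}\le|\Pi(1-\bar b)(z)|+\frac{r+1}{\varepsilon}\,\|\Pi(G-F)(z)\|_F .
$$

Take $L^2$ norms under the law of $Z$. The square of each term on the right is a polynomial of degree at most $2k$. By Assumption 1, its expectation is the same as under $\mu_p$, where $\Pi$ is a contraction. Hence

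$$
\mathbb P(Z\in K)^{1/2}\le\|1-\bar b\|_{L^2(\mu_p)}+\varepsilon/2\le\mathbb P\{b(S)=0\}^{1/2}+\varepsilon/2 ,
$$

where the last step is Jensen's inequality. Both square roots are at most one, so $\mathbb P(Z\in K)-\mathbb P\{b(S)=0\}\le\varepsilon$. $\blacksquare$

### S.3 Auxiliary results for completion

Call a nonempty set of positions *even* if, in each mode, every index occurs an even number of times. A *circuit* is a minimal even set. The counting in part (b) below is the usual first-moment bound for random parity equations.

**Lemma S.4.** *(a) In either ensemble, if a set of positions has no even subset, then its angles $\theta_\omega$ are independent and uniform.*

*(b) There are at most $(e\,j^{d/2-1}\sqrt N)^j$ even sets of cardinality $j$, and none when $j\le2$.*

*Proof.* For sign tensors, the hypothesis in (a) says that the linear forms $\theta_\omega/\pi$ are linearly independent over $\mathbb F_2$. For phase tensors, take integers $k_\omega$, not all zero. The expectation of $\exp(i\sum k_\omega\theta_\omega)$ vanishes unless the coefficient of every $\theta_{a,i}$ is zero. In that case, dividing the $k_\omega$ by their greatest common divisor and keeping those that are odd produces an even subset. Thus all nontrivial Fourier coefficients vanish, which proves (a).

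For (b), order the $j$ positions. In each mode the indices can be matched into equal pairs, which leaves at most $(jn)^{j/2}$ choices. The count is therefore at most $(jn)^{dj/2}/j!$, and $j!\ge(j/e)^j$. One position, or two distinct positions, cannot form an even set. $\blacksquare$

Let $X$ be a copy of $U$, independent of everything else, and define

$$
K_U=\{Y\in[-1,1]^N:R(Y)\le R(U),\ \langle Y,U\rangle\le4\sqrt{nN}\},\qquad\alpha(U)=\mathbb P(X\in K_U\mid U).
$$

The set $K_U$ has size at most $r+2N+1$.

**Lemma S.5.** *For $1/n\le\eta\le1/2$, we have $\mathbb P\{\alpha(U)\ge\eta/8\}\ge1-\eta/4$.*

*Proof.* The variable $\mathbb P\{R(X)\le R(U)\mid U\}$ is the distribution function of $R(U)$ evaluated at $R(U)$. It therefore exceeds $\eta/4$ with probability at least $1-\eta/4$. By Lemma S.4, the entries of $X$ are centered and pairwise independent. Given $U$, the variance of $\langle X,U\rangle$ is thus at most $N$. Chebyshev's inequality shows that the last constraint in $K_U$ fails with probability at most $1/(16n)\le\eta/16$. $\blacksquare$

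**Lemma S.6.** *Let $\mathcal G$ be a family of sets of positions that is closed under taking subsets, and let $0<\eta\le1/2$. If $\mathbb P(\Omega_{\rho'}\in\mathcal G)\ge\eta/32$ and $\rho\le\eta^2\rho'/5$, then $\mathbb P(\Omega_\rho\in\mathcal G)\ge1-\eta/2$.*

*Proof.* Let $L=\lceil2\eta^{-1}\log(32/\eta)\rceil\le5\eta^{-2}$. The union of $L$ independent copies of $\Omega_\rho$ has inclusion probability at most $\rho'$, so it lies in $\mathcal G$ with probability at least $\eta/32$. When it does, every copy lies in $\mathcal G$. Hence $\mathbb P(\Omega_\rho\in\mathcal G)\ge(\eta/32)^{1/L}\ge1-\eta/2$. $\blacksquare$

### S.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Set

$$
\ell=\log(rn),\qquad v_0=\frac{\eta}{\sqrt N},\qquad\delta=\frac{v_0^2}2,\qquad D=\lceil C_d\ell^3\rceil,\qquad\rho'=\frac{c_1\eta}{\sqrt N\,\ell^{3d/2-2}} .
$$

Since $\eta\ge1/n$, we can choose $C_d$ so that $D$ meets the requirement of Theorem 1 for size $r+5N+1$, dimension at most $N$ and tolerance $\delta/3$. The constant $c_1>0$ is chosen afterwards and depends only on $d$. In particular, we take it small enough that $8\rho'\le v_0$.

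Call a set $\Gamma$ of positions *good* for $U$ if the projection of $K_U$ onto the coordinates in $\Gamma$ contains $U_\Gamma+[-\delta,\delta]^\Gamma$. Subsets of good sets are good. We will show that $\Omega$ is good with probability at least $1-\eta$.

*Step 1: two-stage sampling.* Draw independent uniform signs $s_\omega$, and define $V_\omega\in[0,1]$ by $\cos(\pi V_\omega)=s_\omega U_\omega$. Each $V_\omega$ is uniform. Given $(U,s)$, do the following independently at each position.

- If $V_\omega\ge v_0$, put $\omega$ in a set $\Lambda$ with probability $8\rho'/V_\omega$. If it is put in $\Lambda$, also put it in a set $\Omega'$ with probability $V_\omega/4$.
- If $V_\omega<v_0$, leave $\omega$ out of $\Lambda$ and put it in $\Omega'$ with probability $2\rho'$.

In both cases $\omega$ enters $\Omega'$ with conditional probability $2\rho'$. Hence $\Omega'$ has the law of $\Omega_{2\rho'}$ and is independent of $(U,s)$.

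Obtain $\Lambda^\circ$ from $\Lambda$ by deleting every position that lies in a circuit contained in $\Lambda$ of cardinality at most $D$. Then $\Lambda^\circ$ has no even subset of cardinality at most $D$.

*Step 2: deleted positions are rarely observed.* We claim that

$$
\mathbb P(\Omega'\not\subseteq\Lambda^\circ)\le\eta^2/64.\tag{S.3}
$$

The expected number of positions in $\Omega'$ with $V_\omega<v_0$ is $2\rho'Nv_0$. This is at most $\eta^2/128$ when $c_1$ is small.

Next fix a circuit $\Gamma$ of cardinality $j\le D$ and a position $\omega\in\Gamma$. By minimality, $\Gamma\setminus\{\omega\}$ has no even subset. Its variables $V_{\omega'}$ are therefore independent and uniform, by Lemma S.4(a). It follows that

$$
\mathbb P(\omega\in\Omega',\ \Gamma\setminus\{\omega\}\subseteq\Lambda)=2\rho'\{8\rho'\log(1/v_0)\}^{j-1}.
$$

Put $x=8e\rho'\sqrt N\,D^{d/2-1}\log(1/v_0)$. Since $1\le\log(1/v_0)\le C_d\ell$, we have $x\le C_dc_1\eta$. By Lemma S.4(b), summing over $(\Gamma,\omega)$ gives at most $\sum_{j\ge2}jx^j$. This is at most $\eta^2/128$ for small $c_1$, which proves (S.3).

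Write $\psi(U)=\mathbb P(\Omega'\not\subseteq\Lambda^\circ\mid U)$. By Markov's inequality and Lemma S.5, with probability at least $1-\eta/2$ over $U$,

$$
\alpha(U)\ge\eta/8,\qquad\psi(U)\le\eta/16.\tag{S.4}
$$

Fix such a $U$.

*Step 3: random sign patterns are realizable.* Condition also on $(s,\Lambda)$, and define

$$
Z_\omega=\mathbf 1\{s_\omega X_\omega\ge\cos(\pi V_\omega/2)\},\qquad\omega\in\Lambda^\circ.
$$

By Lemma S.4(a), applied to $X$, this vector satisfies Assumption 1 with $p_\omega=V_\omega/2$. The set $\Omega'\cap\Lambda^\circ$ has conditional law $\mu_{p/2}$. If $Z_\omega=1$, concavity of the sine on $[0,\pi]$ gives

$$
s_\omega(X_\omega-U_\omega)\ge\cos\frac{\pi V_\omega}2-\cos(\pi V_\omega)=2\sin\frac{3\pi V_\omega}4\sin\frac{\pi V_\omega}4\ge V_\omega^2\ge2\delta .
$$

Let $K$ be the set of $y\in[0,1]^{\Lambda^\circ}$ for which some $Y\in K_U$ satisfies

$$
s_\omega(Y_\omega-U_\omega)\ge2\delta-3(1-y_\omega)\qquad(\omega\in\Lambda^\circ).
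$$

It has size at most $r+5N+1$, and $X\in K_U$ implies $Z\in K$. Apply Theorem 1 with tolerance $\delta/3$; if $\Lambda^\circ$ is empty there is nothing to prove. With conditional probability at least $\alpha(U)-\delta/3$, some $Y\in K_U$ has $s_\omega(Y_\omega-U_\omega)\ge\delta$ for all $\omega\in\Omega'\cap\Lambda^\circ$.

Let $\mathcal F(\Omega')$ be the set of patterns $\sigma\in\{\pm1\}^{\Omega'}$ for which some $Y\in K_U$ has $\sigma_\omega(Y_\omega-U_\omega)\ge\delta$ for all $\omega\in\Omega'$. Now remove the conditioning on $(s,\Lambda)$. Because $s$ is uniform and independent of $\Omega'$,

$$
\mathbb E\big\{2^{-|\Omega'|}|\mathcal F(\Omega')|\ \big|\ U\big\}\ge\alpha(U)-\delta/3-\psi(U)\ge\eta/32.\tag{S.5}
$$

*Step 4: from sign patterns to exact interpolation.* A family $\mathcal F\subseteq\{\pm1\}^I$ *shatters* $\Gamma\subseteq I$ if its restrictions to $\Gamma$ exhaust $\{\pm1\}^\Gamma$. Pajor's (1985) form of the Sauer–Shelah lemma states that $\mathcal F$ shatters at least $|\mathcal F|$ subsets of $I$. A uniformly random subset $\Gamma$ of $\Omega'$ has the law of $\Omega_{\rho'}$. By (S.5), it is shattered by $\mathcal F(\Omega')$ with probability at least $\eta/32$.

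Every shattered $\Gamma$ is good. To see this, choose for each $\sigma\in\{\pm1\}^\Gamma$ a tensor $Y^\sigma\in K_U$ that realizes $\sigma$ with margin $\delta$. For $w\in[-\delta,\delta]^\Gamma$, the vector $Y^\sigma_\Gamma-U_\Gamma-w$ lies in the closed orthant with signs $\sigma$. No linear functional is strictly positive on all these vectors, because it is nonpositive on the orthant opposite to the signs of its coefficients. Their convex hull therefore contains zero, and $K_U$ is convex.

Thus $\Omega_{\rho'}$ is good with probability at least $\eta/32$. With $c_d=c_1/5$ in (4.1), Lemma S.6 shows that $\Omega$ is good with conditional probability at least $1-\eta/2$. Together with (S.4), the overall probability is at least $1-\eta$.

When $\Omega$ is good, the choice $w=0$ gives the required tensor. The choice $w=\delta U_\Omega$ gives $Y'\in K_U$ with $Y'_\Omega=(1+\delta)U_\Omega$. If $R$ is a norm, then $Y'/(1+\delta)$ is feasible for (2.1) and has norm strictly below $R(U)$, since $U\ne0$ almost surely. $\blacksquare$

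*Proof of Corollary 1.* By pairwise independence, $\|U\|_F^2$ has mean $N/2$ and variance $N/8$. Hence $\|U\|_F^2\ge N/4>4\sqrt{nN}$ with probability at least $1-2/N$ when $n>16$. On this event, the tensor in Theorem 2 differs from $U$. Taking $\eta=1/4$ shows that (4.1) must fail if recovery is exact with probability at least $1/2$. This gives (a) and the lower bound in (b).

For the upper bound we use Theorem 1 of Chen (2015). Suppose a $k\times k$ matrix of rank two has all row and column leverage scores at most $4/k$. Then nuclear norm minimization recovers it, with probability tending to one, when entries are observed independently with probability at least $C\log^2k/k$.

The square unfolding of $U$ has side $k=n^{d/2}$ and entries $\cos(a_I+b_J)$, where $a_I$ and $b_J$ are sums of $d/2$ angles. The vectors $(\cos a_I)_I$ and $(\sin a_I)_I$ have a Gram matrix with eigenvalues $k(1\pm|\zeta|)/2$, where $\zeta=k^{-1}\sum_Ie^{2ia_I}$. Since $\mathbb E|\zeta|^2=1/k$, both eigenvalues are at least $k/4$ with probability tending to one. The same holds for the $b_J$. The unfolding then has rank two and leverage scores at most $4/k$. Its nuclear norm has size $O(k)$. $\blacksquare$

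### S.5 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Set

$$
\ell=\log(rn/\varepsilon),\qquad\varepsilon'=\min(\varepsilon/2,\eta/32),\qquad D=\lceil C_d\ell^3\rceil,\qquad\rho'=\frac{c_1\eta}{\sqrt N\,\ell^{3d/2-3}} .
$$

Here $C_d$ is chosen so that Theorem 1 applies with size $r+2N+1$, dimension at most $N$ and tolerance $\varepsilon'$. Fix $U$ with $\alpha(U)\ge\eta/8$, and draw $\Lambda$ with the law of $\Omega_{4\rho'}$. By Lemma S.4(b), the probability that $\Lambda$ has an even subset of cardinality at most $D$ is at most

$$
\sum_{j\ge2}\big(4e\rho'\sqrt N\,D^{d/2-1}\big)^j\le\eta/16
$$

for small $c_1$.

Suppose it has none. Then $Z_\omega=(1+U_\omega X_\omega)/2$, for $\omega\in\Lambda$, satisfies Assumption 1 with $p_\omega=1/2$. Apply Theorem 1 to the image of $K_U$ under $y_\omega=(1+U_\omega Y_\omega)/2$, noting that $1-y_\omega=|Y_\omega-U_\omega|/2$. Keeping each element of $\Lambda$ with probability $1/4$ produces a set with the law of $\Omega_{\rho'}$. Hence, with probability at least $\eta/8-\varepsilon'-\eta/16\ge\eta/32$, some $Y\in K_U$ satisfies

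$$
\sum_{\omega\in\Omega_{\rho'}}|Y_\omega-U_\omega|\le\varepsilon .
$$

This property passes to subsets. Lemmas S.6 and S.5 complete the proof. $\blacksquare$

*Proof of Proposition 2.* Write a sign tensor as $\sigma x_1\otimes\cdots\otimes x_d$, where $\sigma=\pm1$ and $x_a$ has $k_a\le n/2$ negative entries. Its average entry is $\sigma\prod_a(1-2k_a/n)$. If $\sigma=-1$, at least half of its entries are negative. If $\sigma=1$ and $k=\max_ak_a\ge1$, at least a fraction $k/n$ are negative, and there are at most $(n+1)^{dk}$ such tensors. Thus the probability that a sign tensor other than the all-ones tensor equals one on $\Omega$ is at most

$$
2^{dn}e^{-m/2}+\sum_{k\ge1}(n+1)^{dk}e^{-mk/n}\le1/n .
$$

Assume this does not happen. Sign tensors form a group under entrywise multiplication, so distinct sign tensors differ somewhere on $\Omega$. A point $Y$ of their convex hull is the mean of a random sign tensor $W$. For each position $\omega$,

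$$
|Y_\omega-U_\omega|=2\mathbb P(W_\omega\ne U_\omega)\le2\sum_{\omega'\in\Omega}\mathbb P(W_{\omega'}\ne U_{\omega'})=\sum_{\omega'\in\Omega}|Y_{\omega'}-U_{\omega'}|.\tag{S.6}
$$

This proves (4.2) for the convex hull.

On the same event, the linear forms $\theta_\omega/\pi$ with $\omega\in\Omega$ span those of all positions over $\mathbb F_2$. Each $\omega\notin\Omega$ therefore lies in an even set $\Gamma_\omega\subseteq\Omega\cup\{\omega\}$. Let $K$ consist of the $Y\in[-1,1]^N$ whose restriction to each $\Gamma_\omega$ lies in the convex hull of the sign vectors with product one. This polytope contains every sign tensor. Each of its parity constraints has a linear formulation of size $O(|\Gamma_\omega|)$ (Carr and Konjevod, 2005), so $K$ has size $O(N^2)$. Two sign vectors with product one cannot differ at $\omega$ alone. The argument in (S.6), applied on $\Gamma_\omega$, again gives (4.2). $\blacksquare$
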